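\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}[section]
\newtheorem*{thm*}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{asp}[thm]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\sel}{\texttt{SEL}}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\sinc}{sinc}

\title{Online Robust Control without Convexity:\\ Logarithmic Mistake Bounds for Nonlinearly Parametrized Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
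\maketitle

\begin{abstract}
Ho, Le, Doyle and Yue showed that a robust design method with margin $\rho$ and mistake constant $M$ can be turned into an online controller for arbitrarily large uncertainty. For $n$ parameters of size $D$, their mistake bound is linear in $D/\rho$ if the sets of consistent parameters are convex. Their bound for non-convex sets is at least $M(MD/\rho)^n$. We give a selection rule that improves the general guarantee for every compact parametrization, under weaker assumptions. If the dynamics are polynomial of degree $d$ in the parameters, and arbitrary in time, state and input, it makes $O(M\log(D/\rho))$ mistakes whenever the true disturbance level lies below its a-priori maximum by a factor $1+\delta$. The rule knows neither $d$ nor $\delta$. Lower bounds show that this rate is optimal, that the best constant in it is $(\Theta(d/\sqrt\delta))^n$ up to logarithmic factors when $d\ge2$ and $d/\sqrt\delta$ is large, and that at $\delta=0$ the optimal rate jumps to $M(D/\rho)^n$. We also obtain sharp exponents for smooth and analytic parametrizations, and a quasi-polynomial bound on the state.
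\end{abstract}

\section{Introduction}

The framework of Ho, Le, Doyle and Yue \cite{HLDY} controls an unknown system with two subroutines. A selection rule $\sel$ proposes a parameter that explains the data, and a robust oracle $\pi$ supplies a policy for that parameter. If the oracle tolerates parameter errors of size $\rho$ at the price of $M$ mistakes, their main results (Theorems 2.9 and 2.10 of the extended version) bound the total number of mistakes by
\begin{equation}\label{eq:old}
M\Big(\frac{2\gamma}{\rho}\diam(\K)+1\Big)
\qquad\text{and}\qquad
M\Big(N\Big(\K,\frac{\rho}{2\gamma}\,\frac{T}{M+T}\Big)+1\Big).
\end{equation}
Here $\K$ is the parameter space, $N(\K,r)$ is its packing number, and $\gamma\ge1$. The first bound needs a $\gamma$-competitive selection rule, which they construct when the consistent sets are convex. The second needs an invariance property of the oracle, but competitiveness only over windows of length $T$, which is always available for $T=1$.

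Convexity is typically lost once the parameters enter nonlinearly. Only the second bound is then available, and it corresponds to an exhaustive search of $\K$. We show that for broad classes of systems a logarithmic search is enough. We prove three kinds of results.
\begin{itemize}
\item \emph{Mistake guarantees:} a bound for every compact parametrization (Theorem \ref{thm:general}), which is logarithmic in the size of the uncertainty for polynomial and many other nonlinear parametrizations (Theorem \ref{thm:poly} and Section \ref{sec:ex}).
\item \emph{Lower bounds} for all deterministic controllers, whether or not they use the oracle (Theorems \ref{thm:general} and \ref{thm:lower}).
\item \emph{A safety guarantee,} which also extends the results to locally robust oracles (Theorem \ref{thm:state}).
\end{itemize}

\subsection{Problem Statement}

We use the setting of \cite{HLDY}. The system is
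\[
x_{t+1}=f^*(t,x_t,u_t),\qquad x_t\in\mathcal X,\quad u_t\in\mathcal U .
\]
A \emph{compact parametrization} is a compact metric space $(\K,\dist)$ together with a set of dynamics $\T[\theta]$ for each $\theta\in\K$. The controller observes the state and knows that $f^*\in\T[\theta^*]$ for some $\theta^*\in\K$.

\textbf{Control objective.} Known functions $\mathcal G_t:\mathcal X\times\mathcal U\to\{0,1\}$ flag the violations of a specification. We want an a-priori bound on the number of \emph{mistakes}, $\sum_{t\ge0}\mathcal G_t(x_t,u_t)$.

\textbf{Nonlinear parametrizations.} Our main application is the most general of the model classes listed in \cite[Section 1.3]{HLDY}, with time dependence allowed. The space $\mathcal X$ is a real normed space, $\K=\Omega\times[0,\bar\eta]\subset\R^{n+1}$ carries the Euclidean metric, $\bar\eta>0$, and
\begin{equation}\label{eq:model}
\T[(p,\eta)]=\big\{(t,x,u)\mapsto g(t,x,u;p)+w_t\ :\ \textstyle\sup_t\|w_t\|\le\eta\big\}.
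\end{equation}
The function $g$ is known. The true parameter $\theta^*=(p^*,\eta^*)$ and the disturbance are adversarial.

\subsection{Motivation and related work}

\emph{How many candidate controllers must be tried when the consistent parameters form a non-convex set?}

\textbf{Consistent model chasing.} The framework has been extended to networked and time-varying linear systems \cite{YHW,YGW}, and it attains the exact minimax peak for a scalar linear system \cite{Ho26}. These works use convex consistent sets. The competitive ratio of nested convex body chasing is now known to be $\Theta(\sqrt n)$ in Euclidean space \cite{BKLLS,CLW}. Progress on this ratio concerns the factor $\gamma$ in \eqref{eq:old}, and leaves the dependence on $\diam(\K)/\rho$ unchanged. We know of no earlier improvement of the second bound in \eqref{eq:old}. One can restore convexity by treating each monomial in $p$ as a free parameter, but the enlarged class may admit no oracle. Section \ref{sec:quat} gives an example.

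\textbf{Switching and adaptive control.} Keeping a controller until the data refute it is a classical idea \cite{FB,ST}. Localization \cite{ZMF} refutes many candidates at once for linear plants. For linearly parametrized models, the method of recursive aim inequalities \cite{BY} makes finitely many corrections by using a threshold strictly above the disturbance level. We use the same kind of slack, without linearity in the parameters.

\textbf{Learning theory.} Linear bandits exhibit a trade-off between the amplification of a misspecification error and an exponential number of queries \cite{DKWY,LSW}. Our results for large slack are an analogue, and the spherical construction in Theorem \ref{thm:lower}(ii) follows that line of work. Our selection rule combines $\epsilon$-nets \cite{HW,BEHW} with successive halving \cite{KKS}. The pattern of querying a small sample in order to discard half of the candidates also appears in \cite{KLMZ}. Our separating families are disambiguations of a partial concept class in the sense of \cite{AHHM}.

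\subsection{Overview of the approach}

\textbf{Trial and halving.} We cover $\K$ by $N$ cells, each served by one policy of the oracle. Trying a cell until it is falsified costs at most $M$ mistakes. We try a small sample of cells. If all of them are falsified, we discard the half of the remaining cells that fit the data worst.

\textbf{Why the true cell survives.} The consistent set can become very complicated as data accumulate. However, a single polynomial separates the parameters that fit the data within $\eta^*$ from the cells that fail to fit within $\bar\eta$. Its degree does not depend on the data. Sets described by such polynomials have bounded VC dimension, so the failure of a sample of bounded size shows that at most half of the cells fit as well as the true one.

\begin{thm*}[Informal]
Consider the classes \eqref{eq:model} with $\Omega=[-D,D]^n$ and $g$ of degree $d\ge2$ in $p$. For fixed $n$, $d$ and $\bar\eta/\eta^*$, the best mistake guarantee valid for all such classes is
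\[
\Theta\big(M\log(D/\rho)\big)\quad\text{if }\eta^*<\bar\eta,
\qquad\qquad
\Theta\big(M(D/\rho)^n\big)\quad\text{if }\eta^*=\bar\eta .
\]
One algorithm attains both rates without knowing $\eta^*$.
\end{thm*}

\textbf{Scope.} We bound mistakes, and make no claim of computational efficiency: the rule solves a non-convex fitting problem on every cell. When the consistent sets are convex, the first bound in \eqref{eq:old} needs no slack and can have a better dependence on $n$. Without convexity, Theorem \ref{thm:lower} shows that both the slack and the exponential dependence on $n$ are unavoidable.

\section{Main result}

We write $[N]=\{1,\dots,N\}$, $|\cdot|$ for the Euclidean norm and $B(z,r)$ for a closed Euclidean ball. The letter $C$ denotes absolute constants, which may change from line to line. Degree means total degree.

\subsection{Required conditions on procedure $\pi$}

The oracle assigns a policy $\pi[\theta]:\mathbb N\times\mathcal X\to\mathcal U$ to each $\theta\in\K$. We use the robustness notions of \cite{HLDY}.

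\begin{defn}\label{def:oracle}
A trajectory on a finite time interval is \emph{nominal} if $x_{t+1}=f(t,x_t,u_t)$ and $u_t=\pi[\theta_t](t,x_t)$ for some $\theta\in\K$, some $f\in\T[\theta]$, and parameters with $\dist(\theta_t,\theta)\le\rho$. The oracle is \emph{uniformly $\rho$-robust with mistake constant $M$} if every nominal trajectory has at most $M$ mistakes. It is \emph{locally} uniformly $\rho$-robust if, for every $X\ge 0$, nominal trajectories whose first state has norm at most $X$ have at most $M(X)<\infty$ mistakes.
\end{defn}

\subsection{The procedure $\sel$}

Let $\cD_t=(x_0,u_0,\dots,u_{t-1},x_t)$ be the data at time $t$. A parameter $\theta$ is \emph{consistent} with $\cD_t$ if some $f\in\T[\theta]$ reproduces all its transitions. We consider only data that have a consistent parameter.

\begin{defn}[Cover]
A \emph{$\rho$-cover} consists of cells $\K_1,\dots,\K_N$ with union $\K$ and points $\vartheta_1,\dots,\vartheta_N\in\K$ such that, for every $j$,
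\[
\bigcup_{\theta\in\K_j}\T[\theta]\ \subseteq\bigcup_{\dist(\theta,\vartheta_j)\le\rho}\T[\theta].
\]
\end{defn}

The balls of radius $\rho$ around a maximal $\rho$-separated set form a $\rho$-cover with $N\le N(\K,\rho)$.

\textbf{Scores.} Fix a $\rho$-cover and any \emph{level function} $\ell:\K\to[0,\infty)$. The choice $\ell\equiv0$ is always allowed. For \eqref{eq:model} we will take the disturbance level. The \emph{score} of cell $j$ is
\[
s_j(\cD)=\inf\{\ell(\theta):\theta\in\K_j\text{ is consistent with }\cD\}.
\]
The cell is \emph{falsified} if it contains no consistent parameter, that is, if $s_j(\cD)=\infty$. A falsified cell remains falsified.

\begin{defn}[Separation dimension]
A family $\cR$ of subsets of $[N]$ \emph{separates at level $\lambda\ge 0$} if for all data $\cD$ there is an $R\in\cR$ with
\[
\{j:s_j(\cD)\le\lambda\}\ \subseteq\ R\ \subseteq\ \{j:s_j(\cD)<\infty\}.
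\]
Let $v(\lambda)$ be the least integer $v\ge1$ such that some family of VC dimension at most $v$ separates at level $\lambda$.
\end{defn}

The family of all subsets shows that $v(\lambda)\le N$. The levels at which a given family separates form an initial segment of $[0,\infty)$, and there are finitely many families. For each $k\ge0$ we can therefore fix a family $\cR_k$, of VC dimension at most $2^k$, that separates at every level $\lambda$ with $v(\lambda)\le2^k$.

\textbf{Nets.} The $\epsilon$-net theorem \cite{HW,BEHW} with $\epsilon=1/2$ provides an absolute integer $c_0\ge1$ with the following property. If $\cR$ has VC dimension at most $v$, where $v\ge1$, then every $A\subseteq[N]$ has a subset $W$ with $|W|\le c_0v$ that meets every $R\in\cR$ with $|R\cap A|>|A|/2$. We call $W$ a \emph{net of $A$ for $\cR$}.

\begin{algorithm}[ht]
\caption{Online control by trial and halving}\label{alg}
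\begin{algorithmic}[1]
\For{$k=0,1,2,\dots$}\Comment{round $k$}
  \State $A\gets[N]$
  \While{$|A|>c_02^k$}
    \State choose a net $W$ of $A$ for $\cR_k$ with $|W|\le c_02^k$
    \State call \textsc{Try}$(j)$ for each $j\in W$ in turn
    \State keep in $A$ only the $\lfloor|A|/2\rfloor$ cells of smallest current score, breaking ties by index
  \EndWhile
  \State call \textsc{Try}$(j)$ for each $j\in A$ in turn
\EndFor
\Statex \textsc{Try}$(j)$: while cell $j$ is not falsified by $\cD_t$, apply $u_t=\pi[\vartheta_j](t,x_t)$ and observe $x_{t+1}$.
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg} has the form $\mathcal A_\pi(\sel)$ of \cite{HLDY}, with $\sel$ returning the point $\vartheta_j$ of the cell under trial. This point need not itself be consistent.

\subsection{Main Results}

All proofs are in the appendices.

\subsubsection{Finite mistake guarantees}

\begin{thm}\label{thm:general}
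Take any compact parametrization, $\rho$-cover and level function. Put $v=v(\ell(\theta^*))$ and
\[
L=\min\big\{N,\ 12c_0\,v\log_2(2N/v)\big\}.
\]
\begin{enumerate}
\item[(i)] Algorithm \ref{alg} uses at most $L$ cells, each on one time interval. If $\pi$ is uniformly $\rho$-robust with mistake constant $M$, then
\[
\sum_{t=0}^\infty\mathcal G_t(x_t,u_t)\le ML .
\]
\item[(ii)] For all integers $M,k,h\ge1$ there is an instance with mistake constant at most $M$, $N=k(2^h-1)$ and $v\le2k$, on which every deterministic controller can be forced to make $M(kh-1)$ mistakes.
\end{enumerate}
\end{thm}

With the cover by balls, $ML\le M\,N(\K,\rho)$. Part (i) thus improves the second bound in \eqref{eq:old} on every instance, and it drops the invariance assumption. Part (ii) shows that the dependence on $M$, $v$ and $N$ is optimal up to an absolute constant. The main point is that $v$ is often bounded independently of $N$.

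\begin{asp}\label{asp}
The class has the form \eqref{eq:model}, with $g$ continuous in $p$. The set $\Omega\subset\R^n$ is a union of closed axis-parallel boxes $\Omega_1,\dots,\Omega_N$, each contained in the ball of radius $\rho$ around its center $p_j$. We use $\K_j=\Omega_j\times[0,\bar\eta]$, $\vartheta_j=(p_j,\bar\eta)$ and $\ell(p,\eta)=\eta$.
\end{asp}

This is a $\rho$-cover because $\T[(p,\eta)]\subseteq\T[(p,\bar\eta)]$. The set $\Omega$ need not be convex or connected. For $\Omega=[-D,D]^n$ one can take $N=\lceil\sqrt n\,D/\rho\rceil^n$.

We say that $g$ has \emph{degree $d$ up to error $\ep$} if, for every $(t,x,u)$ and every linear functional $\varphi$ of norm at most one, the function $p\mapsto\varphi(g(t,x,u;p))$ is uniformly within $\ep$ on $\Omega$ of a polynomial of degree at most $d$. Polynomial parametrizations have $\ep=0$.

\begin{thm}\label{thm:poly}
Under Assumption \ref{asp}, let $g$ have degree $d\ge1$ up to error $\ep\ge0$, and suppose that
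\[
\bar\eta-\ep\ \ge\ \kappa\,(\eta^*+\ep)\qquad\text{for some }\kappa>1 .
\]
Then $v(\eta^*)\le V$, where one may take
\begin{enumerate}
\item[(i)] $V=(Cd/\sqrt\delta)^n\log(2d/\sqrt\delta)$ if $\kappa\ge1+\delta$ and $0<\delta\le1$;
\item[(ii)] $V=(n+1)^{C(d+n\kappa^{-2/d})}$ if $\kappa^{2/d}\ge2$.
\end{enumerate}
Hence, for every uniformly $\rho$-robust oracle with mistake constant $M$, Algorithm \ref{alg} satisfies
\[
\sum_{t=0}^\infty\mathcal G_t(x_t,u_t)\le C\,M\,V\log(2N).
\]
\end{thm}

\textbf{What is assumed.} The oracle satisfies only Definition \ref{def:oracle}. For $\ep=0$, the hypothesis says that $\eta^*$ is not the upper endpoint of its prior interval. The coefficients of $g$ may be unbounded and discontinuous in $(t,x,u)$, the dimensions of $\mathcal X$ and $\mathcal U$ do not enter, and no excitation is needed. The algorithm is not given $d$, $\ep$, $\kappa$ or $\eta^*$, so the bound holds for the best admissible choice.

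\subsubsection{Lower bounds}

\begin{thm}\label{thm:lower}
Let $M,n\ge1$ and $d\ge2$ be integers, and let $D>\rho>0$. In each case below there are a class \eqref{eq:model} with $\Omega=[-D,D]^n$, $\bar\eta=\kappa$ and $g$ polynomial of degree at most $d$ in $p$, an objective, and a uniformly $\rho$-robust oracle with mistake constant at most $M$, such that every deterministic controller makes at least the following number of mistakes on some system with $\eta^*=1$:
\begin{align*}
\text{(i)}\quad& M\Big(\frac{d}{48\sqrt\delta}\Big)^n\Big\lfloor\frac{\log(D/\rho)}{\log(d/\sqrt\delta)}\Big\rfloor
&&\text{if }\kappa=1+\delta\text{ and }0<\sqrt\delta\le d/48;\\
\text{(ii)}\quad& \frac M4\exp\Big(\frac{n\kappa^{-2/d}}{128}\Big)\Big\lfloor\frac{\log(D/\rho)}{\log(16\kappa)}\Big\rfloor
&&\text{for every }\kappa\ge1;\\
\text{(iii)}\quad& M\Big(\frac{D}{16\rho}\Big)^n
&&\text{if }\kappa=1\text{ and }D\ge16\rho .
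\end{align*}
\end{thm}

\textbf{Sharpness.} Parts (ii) and (iii), with Theorems \ref{thm:general} and \ref{thm:poly}, prove the informal theorem. For $\delta\le1$ and $D/\rho\ge d/\sqrt\delta$, part (i) matches Theorem \ref{thm:poly}(i) within a factor $C^n\log^2(d/\sqrt\delta)$. For fixed $d\ge2$, the coefficient of $M\log(D/\rho)$ is polynomial in $n$ when $\kappa^{2/d}$ is at least a constant multiple of $n$. It is necessarily superpolynomial when $\kappa^{2/d}=o(n/\log n)$.

\textbf{Competitive selection.} It is left open in \cite{HLDY} whether competitive selection extends to non-convex consistent sets. Take $n\ge2$, $d=2$, $D=1$ and $\rho\to0$ in part (iii), and compare with the first bound in \eqref{eq:old}. This shows that no competitive ratio depending only on $n$ exists, even for quadratic parametrizations.

\subsubsection{A worst-case bound on the state norm}

As in \cite{HLDY}, call $\pi$ \emph{$(\alpha,\beta)$-single step robust} if
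\[
\|f(t,x,\pi[\theta'](t,x))\|\le\alpha\dist(\theta,\theta')\|x\|+\beta
\qquad\text{for all }t,\ x,\ \theta,\ \theta'\text{ and }f\in\T[\theta].
\]

\begin{thm}\label{thm:state}
Let $\pi$ be $(\alpha,\beta)$-single step robust, and use a $\rho$-cover with $\rho\le1/(2\alpha)$. With $L$ as in Theorem \ref{thm:general}, Algorithm \ref{alg} guarantees
\[
\sup_t\|x_t\|\le X:=(1+\alpha\diam\K)^{L-1}\max\{\|x_0\|,2\beta\}.
\]
If $\pi$ is also locally uniformly $\rho$-robust, it makes at most $L\,M(X)$ mistakes.
\end{thm}

In the bound of \cite[Theorem 2.12(ii)]{HLDY} for general consistent sets, the exponent is a packing number of $\K$. Under Theorem \ref{thm:poly}, ours is $O(V\log(2N))$.

\section{Separating consistent from falsified models}\label{sec:sep}

Theorem \ref{thm:poly} rests on two lemmas. The first replaces arbitrarily many polynomial constraints by a single one, provided there is a gap.

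\begin{lem}\label{lem:sep}
Let $S,Z\subset\R^n$ be compact, $d\ge1$ and $\kappa>1$. Suppose that for each $z\in Z$ there is a polynomial $q$ of degree at most $d$ with $|q|\le1$ on $S$ and $q(z)\ge\kappa$. Let $a\ge0$ be an integer with
\[
\Big(1+\frac n{a+1}\Big)^d<\kappa^2 .
\]
Then some polynomial $F$ of degree at most $2(a+d)$ is negative on $S$ and positive on $Z$.
\end{lem}

The second bounds the VC dimension of the resulting family of cells.

\begin{lem}\label{lem:vc}
Let $\Omega_1,\dots,\Omega_N\subset\R^n$ be compact boxes and let $\Delta\ge2$ be an integer. The family
\[
\cQ_\Delta=\Big\{\{j:\min_{\Omega_j}F\le0\}\ :\ \deg F\le\Delta\Big\}
\]
has VC dimension at most $Cn\binom{n+\Delta}{n}\log\Delta$.
\end{lem}

We have to work with whole boxes, because $g$ may be arbitrarily sensitive to $p$. The center of the true box can fit the data arbitrarily badly.

Lemma \ref{lem:sep} is related to Barvinok's approximation of norms by polynomials \cite{Bar03}, and our use of Chebyshev polynomials to widen the gap follows \cite{Bar14}. The proof uses reciprocal Christoffel functions, a standard tool for polynomial norming sets \cite{BV}, and a classical growth bound for Hilbert functions in the tradition of Macaulay (compare \cite{NW}). Lemma \ref{lem:vc} follows the method of counting connected components used in \cite{GJ}.

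\textbf{Explicit families.} For Theorem \ref{thm:poly}, one may take $\cR_k=\cQ_\Delta$ with $\Delta$ the largest degree for which the bound in Lemma \ref{lem:vc} is at most $2^k$, and $\cR_k=\emptyset$ if there is none. The same proof applies. The selection rule then depends on $g$ only through the scores.

\section{Examples}\label{sec:ex}

\subsection{Separable parametrizations}

\begin{coro}\label{cor:omin}
Under Assumption \ref{asp}, let $g(t,x,u;p)=\Psi(t,x,u)\phi(p)$. Here each $\Psi(t,x,u):\R^m\to\mathcal X$ is linear, and $\phi$ is a continuous map into $\R^m$ that is definable in an o-minimal expansion of the real field and whose domain contains $\Omega$. If $\bar\eta\ge\kappa\eta^*$ with $\kappa>1$, then $v(\eta^*)$ is bounded by a constant depending only on $\phi$ and $\kappa$. The mistake bound is therefore $O(M\log(2N))$.
\end{coro}

Maps built from finitely many arithmetic operations, maxima, exponentials and logarithms are definable \cite{Wil}. The corollary thus covers every linear system $x_{t+1}=A(p)x_t+B(p)u_t+w_t$ whose entries are continuous functions of this kind.

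\subsection{Smooth and analytic parametrizations}

\begin{coro}\label{cor:smooth}
Under Assumption \ref{asp}, let $\Omega=[-1,1]^n$, $\eta^*\le\bar\eta/2$ and $b\ge4$. Suppose that the functions $p\mapsto\varphi(g(t,x,u;p))$, for all $(t,x,u)$ and $\|\varphi\|\le1$, satisfy the same one of the following conditions.
\begin{enumerate}
\item[(a)] Their partial derivatives of orders $0,\dots,\sigma$ are continuous and bounded by $b\bar\eta$, where $\sigma\ge1$. Put $\Lambda=b^{1/\sigma}$.
\item[(b)] They extend holomorphically to a fixed bounded complex neighborhood $U$ of $\Omega$, with modulus at most $b\bar\eta$. Put $\Lambda=\log b$.
\end{enumerate}
Then the mistake bound is $O(M\Lambda^n\log(2\Lambda)\log(2N))$. Conversely, for large $b$ and $\rho\le1/\Lambda$, some such class forces every deterministic controller to make at least $cM\Lambda^n$ mistakes. The constants, including $c>0$, depend only on $n$ and on $\sigma$ or $U$.
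\end{coro}

Case (b) includes a fixed $\tanh$ network with bounded inputs and unknown weights.

\subsection{An actuator of unknown gain and orientation}\label{sec:quat}

Identify $\R^3$ with the imaginary quaternions. For $D\ge2$, consider
\[
x_{t+1}=a\,x_t+q\,u_t\,\bar q+w_t,\qquad a\in[-D,D],\quad 1\le\|q\|_\infty\le D,\quad\bar\eta=\tfrac14 .
\]
The unknown quaternion $q$ scales and rotates the input. A mistake is a time with $|x_t|>1$. Here $n=5$ and $d=2$. The input matrices for $q=1,\mathbf i,\mathbf j,\mathbf k$ average to zero, so the convex hull of the class contains unstable systems with no actuation, and it has no oracle.

Take $\pi[(a,q,\eta)](t,x)=-a\,q^{-1}x\,\bar q^{\,-1}$. This input satisfies $|u|\le D|x|$, and $|q'u\bar q'-qu\bar q|\le4D|q'-q||u|$. The oracle is therefore $(5D^2,\frac14)$-single step robust. With $\rho=1/(10D^2)$, nominal trajectories obey $|x_{t+1}|\le\frac12|x_t|+\frac14$, which gives $M(X)\le2+\log_2X$ for $X\ge1$.

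Let $\eta^*\le\frac15$ and $|x_0|\le1$. Since $N=D^{O(1)}$, Theorem \ref{thm:poly} gives $L=O(\log D)$. Theorem \ref{thm:state} then yields
\[
\sup_t|x_t|\le e^{O(\log^2D)},\qquad\sum_t\mathcal G_t(x_t,u_t)=O(\log^3D).
\]
The corresponding bounds of \cite{HLDY} are exponential in a power of $D$ and polynomial in $D$, respectively.

\appendix

\section{Proofs of the main results}

We use three elementary facts about the Chebyshev polynomials. The polynomial $T_k$ has degree $k$, it satisfies $|T_k|\le1$ on $[-1,1]$, and $T_k(1+y)\ge1+k^2y$ for $y\ge0$.

\subsection{Theorems \ref{thm:general} and \ref{thm:state}}

\begin{proof}[Proof of Theorem \ref{thm:general}(i)]
Let $\lambda=\ell(\theta^*)$ and choose $j^*$ with $\theta^*\in\K_{j^*}$. The score of $j^*$ is at most $\lambda$ at all times, so \textsc{Try}$(j^*)$ never returns. Let $k$ satisfy $v\le2^k<2v$. Then $\cR_k$ separates at level $\lambda$.

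\emph{Round $k$ is never completed.} We show that $j^*\in A$ throughout this round. This holds at its start. Suppose that it holds just before a halving step, when all cells of $W$ have been falsified. Let $R\in\cR_k$ be a separating set for the current data. Then $R\cap W=\emptyset$, so the net property gives $|R\cap A|\le\lfloor|A|/2\rfloor$. Hence at most $\lfloor|A|/2\rfloor$ cells of $A$ have score at most $\lambda$. All of them are kept, including $j^*$. Completing the round would therefore require \textsc{Try}$(j^*)$ to return.

\emph{Counting trials.} Write $\log_2^+=\max\{\log_2,0\}$. Round $i\le k$ has at most $\lceil\log_2^+(N/2^i)\rceil$ halving steps, so it calls \textsc{Try} at most $c_02^i(2+\log_2^+(N/2^i))$ times. Also $\log_2^+(N/2^i)\le\log_2(N/v)+k-i$. Since $\sum_{i\le k}2^i\le2^{k+1}$ and $\sum_{i\le k}2^i(k-i)\le2^{k+1}$, the total number of calls is at most
\[
c_02^{k+1}\big(3+\log_2(N/v)\big)\le12c_0\,v\log_2(2N/v).
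\]
The last call never returns, so an input is produced at every time. A call on a falsified cell takes no time. Each cell is thus used on at most one time interval, and at most $L$ cells are used.

\emph{Counting mistakes.} Suppose that cell $j$ is used at the times $t_0,\dots,t_1$. It is not falsified by $\cD_{t_1}$. By the definition of a cover, the transitions up to $x_{t_1}$ are reproduced by some $f\in\T[\theta]$ with $\dist(\theta,\vartheta_j)\le\rho$. The trajectory on $[t_0,t_1]$ is therefore nominal, and it has at most $M$ mistakes. For the last cell, let $t_1\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}(ii)]
Let $\K=\mathcal U=[k]\times[2^h-1]$, with the discrete metric, $\rho=1/2$, singleton cells and $\ell\equiv0$. Call the sets $\{i\}\times[2^h-1]$ \emph{blocks}. Let $\mathcal X=\{-1,0,1\}$, with a mistake whenever $x\ne0$. The set $\T[(i,b)]$ consists of all $f$ with the following properties. If $M\nmid t$, then $f(t,x,u)=x$. If $M\mid t$, then $f(t,x,(i',b'))$ equals $\operatorname{sign}(b-b')$ when $i'=i$, and lies in $\{-1,1\}$ when $i'\neq i$.

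The oracle $\pi[\theta]\equiv\theta$ makes no mistake after the first multiple of $M$ in a time interval, so its constant is at most $M$. Every consistent set meets each block in an interval. The family of consistent sets therefore has VC dimension at most $2k$, and $v\le2k$.

Start from $x_0=1$. At each of the first $kh-1$ multiples of $M$, answer the input $(i',b')$ with a nonzero sign that keeps the most consistent points in block $i'$. The other blocks are unaffected. A block with at least $2^r-1$ consistent points keeps at least $2^{r-1}-1$. Some block is addressed at most $h-1$ times, so a consistent parameter remains. For a corresponding $f^*$, the controller has $x_t\ne0$ for all $t\le M(kh-1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:state}]
Put $y_t=\max\{\|x_t\|,2\beta\}$, and let $j$ be the cell used at time $t$. If $j$ is not falsified by $\cD_{t+1}$, the transition is reproduced by a model whose parameter is within $\rho$ of $\vartheta_j$. Then $\|x_{t+1}\|\le\frac12\|x_t\|+\beta$, so $y_{t+1}\le y_t$. Otherwise, single step robustness applied to $f^*$ gives $y_{t+1}\le(1+\alpha\diam\K)y_t$. The second case ends the use of a cell, so it occurs at most $L-1$ times. This proves the state bound. Each of the at most $L$ intervals starts from a state of norm at most $X$, and contributes at most $M(X)$ mistakes as above.
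\end{proof}

\subsection{Lemmas \ref{lem:sep} and \ref{lem:vc}}

\begin{lem}\label{lem:hilbert}
Let $Y\subset\R^n$ be finite and nonempty. Let $H_k$ be the space of restrictions to $Y$ of polynomials of degree at most $k$, and let $h_k=\dim H_k$. Then $h_{k+1}\le(1+\frac n{k+1})h_k$.
\end{lem}

\begin{proof}
List the monomials in graded lexicographic order. Call a monomial \emph{standard} if, on $Y$, it is not a linear combination of earlier ones. The standard monomials of degree at most $k$ form a basis of $H_k$. Multiplying a linear relation by a variable shows that multiples of non-standard monomials are non-standard. So divisors of standard monomials are standard.

Let $E_k\subset\mathbb N^{n+1}$ consist of the vectors $(k-\sum_i\alpha_i,\alpha_1,\dots,\alpha_n)$ with $p^\alpha$ standard of degree at most $k$. Then $|E_k|=h_k$. Decreasing a positive coordinate of a vector in $E_{k+1}$ by one gives a vector in $E_k$. Hence
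\[
(k+1)h_{k+1}=\sum_{\beta\in E_{k+1}}\sum_{i=0}^n\beta_i\ \le\ \sum_{\beta\in E_k}\sum_{i=0}^n(\beta_i+1)=(k+n+1)h_k.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sep}]
If $S$ or $Z$ is empty, a constant polynomial works. Otherwise, map each point to the vector of its monomials of degree at most $2(a+d)$. The convex hulls of the images of $S$ and $Z$ are compact. If they are disjoint, a strictly separating hyperplane gives $F$.

Suppose that they intersect. Then there are finitely supported probability measures $\mu$ on $S$ and $\nu$ on $Z$ with equal moments up to degree $2(a+d)$. In particular,
\begin{equation}\label{eq:mom}
\|P\|_{L^2(\mu)}=\|P\|_{L^2(\nu)}\qquad\text{whenever }\deg P\le a+d .
\end{equation}
Let $Y$ be the support of $\nu$, and take $H_k$ and $h_k$ as in Lemma \ref{lem:hilbert}. For $z\in Y$ put
\[
B_k(z)=\max\{P(z)^2:P\in H_k,\ \|P\|_{L^2(\nu)}\le1\}.
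\]
If $(e_i)$ is an orthonormal basis of $H_k$ in $L^2(\nu)$, then $B_k=\sum_ie_i^2$. Thus $\int B_k\,d\nu=h_k$.

Fix $z\in Y$. Let $P$ be a polynomial of degree at most $a$ that attains $B_a(z)$, and let $q$ be the polynomial given for $z$. Using \eqref{eq:mom} twice, and $|q|\le1$ on $S$,
\[
\|qP\|_{L^2(\nu)}=\|qP\|_{L^2(\mu)}\le\|P\|_{L^2(\mu)}=\|P\|_{L^2(\nu)}\le1 .
\]
Therefore $B_{a+d}(z)\ge q(z)^2P(z)^2\ge\kappa^2B_a(z)$. Integrating against $\nu$ gives $h_{a+d}\ge\kappa^2h_a$. But $h_a\ge1$, and Lemma \ref{lem:hilbert} gives
\[
h_{a+d}\le\Big(1+\frac n{a+1}\Big)^dh_a<\kappa^2h_a,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:vc}]
We use two classical facts.
\begin{itemize}
\item The discriminant of a form of degree $\Delta\ge2$ in $k+1$ variables is a nonzero integer polynomial of degree $(k+1)(\Delta-1)^k$ in the coefficients. It vanishes whenever all partial derivatives of the form vanish at a common nonzero point \cite[Chapter 13]{GKZ}. For $k=0$ it is the single coefficient.
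\item The real zero set of a polynomial of degree $E\ge1$ on $\R^r$ has at most $E(2E-1)^{r-1}$ connected components \cite{Mil}.
\end{itemize}
Identify the polynomials $F$ of degree at most $\Delta$ with $\R^m$, where $m=\binom{n+\Delta}n$. Suppose that $\cQ_\Delta$ shatters $v\ge1$ of the boxes.

A box has at most $3^n$ faces, counting itself and its vertices. For a $k$-dimensional face, restrict $F$ to its affine hull, homogenize to degree $\Delta$, and take the discriminant. Restriction maps onto the polynomials of degree at most $\Delta$ in $k$ variables. The result is therefore a nonzero polynomial on $\R^m$, of degree at most $(2\Delta)^n$. Let $\Gamma$ be the product of these polynomials over all faces of the $v$ boxes. Then $\Gamma\not\equiv0$ and $\deg\Gamma\le v(6\Delta)^n$.

Suppose that $\min_{\Omega_j}F=0$ for one of these boxes. A minimizer $z$ lies in the relative interior of some face. The restriction of $F$ to that face vanishes at $z$, together with its gradient. By Euler's identity, all partial derivatives of the homogenization vanish at the corresponding point. Hence $\Gamma(F)=0$.

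The $v$ functions $F\mapsto\min_{\Omega_j}F$ are continuous, so their signs are constant on each component of $\{\Gamma\ne0\}$. By shattering, and after subtracting a small positive constant from $F$, each of the $2^v$ strict sign patterns occurs. It occurs on an open set, and therefore somewhere in $\{\Gamma\ne0\}$. So this set has at least $2^v$ components. It is homeomorphic to $\{(F,y):y\Gamma(F)=1\}\subset\R^{m+1}$, and the second fact gives
\[
2^v\le\big(4v(6\Delta)^n\big)^{m+1}.
\]
With $w=v/(m+1)$ this reads $2^w/w\le4(m+1)(6\Delta)^n$. Since $m\le(\Delta+1)^n$, it follows that $w\le Cn\log\Delta$.
\end{proof}

\subsection{Theorem \ref{thm:poly}}

\begin{proof}
Fix data $\cD_t$ and let
\[
\res(p)=\max_{i<t}\|x_{i+1}-g(i,x_i,u_i;p)\|,
\]
with $\res=0$ if $t=0$. A parameter $(p,\eta)$ is consistent exactly when $\res(p)\le\eta$. Thus $s_j=\min_{\Omega_j}\res$ if this minimum is at most $\bar\eta$, and $s_j=\infty$ otherwise. Define the compact sets
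\[
S=\{p\in\Omega:\res(p)\le\eta^*\},\qquad Z=\bigcup_{j:\,s_j=\infty}\Omega_j .
\]
If $F<0$ on $S$ and $F>0$ on $Z$, then $\{j:\min_{\Omega_j}F\le0\}$ contains every cell of score at most $\eta^*$ and no falsified cell. It therefore suffices to find such an $F$ of degree at most $\Delta$, with $\Delta$ independent of the data. Then $\cQ_\Delta$ separates at level $\eta^*$, and Lemma \ref{lem:vc} gives
\begin{equation}\label{eq:v}
v(\eta^*)\le Cn\binom{n+\Delta}n\log\Delta .
\end{equation}

Let $z\in Z$. Since $\res(z)>\bar\eta$, the Hahn--Banach theorem gives an $i<t$ and a functional $\varphi$ of norm one with $\varphi(x_{i+1}-g(i,x_i,u_i;z))>\bar\eta$. Let $q_0$ be a polynomial of degree at most $d$ that is within $\ep$ of $p\mapsto\varphi(x_{i+1}-g(i,x_i,u_i;p))$ on $\Omega$. Then $q_0(z)>\bar\eta-\ep$, and $|q_0|\le\eta^*+\ep$ on $S$. The hypothesis and $\bar\eta>0$ imply $\bar\eta-\ep>0$. So $q=\kappa q_0/(\bar\eta-\ep)$ satisfies $|q|\le1$ on $S$ and $q(z)\ge\kappa$.

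\emph{Part (i).} Let $k=\lceil\delta^{-1/2}\rceil\le2\delta^{-1/2}$. The polynomial $T_k\circ q$ has degree at most $kd$, has modulus at most $1$ on $S$, and is at least $2$ at $z$. Apply Lemma \ref{lem:sep} with degree $kd$, gap $2$ and $a=nkd-1$. This is allowed because $(1+\frac1{kd})^{kd}<4$. We may thus take $\Delta=4nkd\le8nd/\sqrt\delta$. Now
\[
\binom{n+\Delta}n\le\Big(\frac{e(n+\Delta)}n\Big)^n\le\Big(\frac{9ed}{\sqrt\delta}\Big)^n,
\qquad n\log\Delta\le C^n\log\frac{2d}{\sqrt\delta},
\]
and \eqref{eq:v} gives the claim.

\emph{Part (ii).} Let $\tau=\kappa^{2/d}\ge2$ and $a=\lfloor n/(\tau-1)\rfloor$. Then $1+\frac n{a+1}<\tau$, so Lemma \ref{lem:sep} applies with $\Delta=2(a+d)\le2d+4n/\tau$. Since $\binom{n+\Delta}n\le(n+1)^\Delta$, the right side of \eqref{eq:v} is at most $(n+1)^{C\Delta}$.

The mistake bound follows from Theorem \ref{thm:general}(i).
\end{proof}

\subsection{Theorem \ref{thm:lower}}

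The adversary will refute each guess of the controller while excluding very few parameters, and then repeat the process at a smaller scale.

\begin{defn}
Let $0<\omega\le1/2$ and $\kappa\ge1$, and let $J\ge1$ be an integer. Functions $\Phi_z:\R^n\to\R$, indexed by $z\in\R^n$, form a \emph{$(J,\omega,\kappa)$-needle family} if:
\begin{enumerate}
\item[(N1)] $\Phi_z>\kappa$ on $B(z,\omega)$ for every $z$;
\item[(N2)] for any $z_1,\dots,z_J$ there is a $c\in B(0,1/2)$ such that $|\Phi_{z_i}|\le1$ on $B(c,\omega)$ for all $i$.
\end{enumerate}
\end{defn}

\begin{lem}\label{lem:needle}
Take such a family and integers $M,H\ge1$ with $D\omega^H\ge\rho$. There are a class \eqref{eq:model} with $\Omega=[-D,D]^n$ and $\bar\eta=\kappa$, an objective, and a uniformly $\rho$-robust oracle with constant at most $M$, such that every deterministic controller makes at least $MJH$ mistakes on some system with $\eta^*=1$. The function $g$ has one nonzero coordinate. For each $(t,x,u)$, this coordinate equals $0$, $2\kappa$, or $\Phi_z((p-c)/(D\omega^l))$ for some $z,c\in\R^n$ and $0\le l<H$.
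\end{lem}

\begin{proof}
\emph{The system.} Let $x=(y,\xi)\in\R\times\R^n$, with norm $\max\{|y|,|\xi|\}$, and let $u\in\R^n$. A mistake occurs when $y\le0$. Put $r_l=D\omega^l$. The \emph{query times of level $l$}, for $0\le l<H$, are the times $iM$ with $lJ\le i<(l+1)J$. The $\xi$-component of $g$ is zero. Its $y$-component is
\[
g_y(t,x,u;p)=
\begin{cases}
\Phi_{(u-D\xi)/r_l}\big((p-D\xi)/r_l\big)&\text{at query times of level }l,\\
2\kappa&\text{at all other multiples of }M,\\
2\kappa\,\mathbf 1\{y>0\}&\text{if }M\nmid t .
\end{cases}
\]

\emph{The oracle.} Let $\pi[(p,\eta)]\equiv p$. On a nominal trajectory with model parameter $p$, we have $|u_t-p|\le\rho\le\omega r_l$ for every $l<H$. By (N1), $g_y>\kappa$ at every multiple of $M$, whatever the state. Disturbances are bounded by $\kappa$, so the next value of $y$ is positive. Positivity is also preserved at the other times. No mistake occurs after the first multiple of $M$ in the time interval, so the mistake constant is at most $M$.

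\emph{The adversary.} Fix a deterministic controller and set $c_0=0$. For $l=0,\dots,H-1$ in turn, present the states
\[
x_t=(0,\,c_l/D),\qquad lMJ\le t<(l+1)MJ .
\]
Let $u^1,\dots,u^J$ be the resulting inputs at the query times of level $l$. Apply (N2) to the points $z_i=(u^i-c_l)/r_l$ to obtain a point $c$, and set $c_{l+1}=c_l+r_lc$. Finally present $x_{MJH}=(0,c_H/D)$. Since $\frac12+\omega\le1$, the balls $B(c_l,r_l)$ are nested inside $B(0,D)$. Put $p^*=c_H\in\Omega$.

We check that $p^*$ generates this trajectory with disturbances of norm at most one. At a query time of level $l$, the point $(p^*-c_l)/r_l$ lies in the ball $B(c,\omega)$ chosen for that level, so $|g_y|\le1$. At the other times $t<MJH$ we have $g_y=0$. Also $|\xi_t|\le1$ throughout. Hence $w_t=x_{t+1}-g(t,x_t,u_t;p^*)$ has norm at most one for $t<MJH$. Set $w_t=0$ afterwards. Because the controller is deterministic, this fixed system reproduces the trajectory, which has a mistake at every $t\le MJH$.
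\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We construct needle families of degree at most $d$, and apply Lemma \ref{lem:needle} with $H=\lfloor\log(D/\rho)/\log(1/\omega)\rfloor$. If $H=0$ there is nothing to prove.

\emph{Parts (i) and (iii).} Let $\kappa=1+\delta$ with $\delta\ge0$. Let $\omega>0$ satisfy $3\sqrt\delta/d\le\omega\le1/16$. Put $k=\lfloor d/2\rfloor\ge d/3$ and
\[
\Phi_z(p)=T_k\Big(1+4\omega^2-\frac{2|p-z|^2}{(1+|z|)^2}\Big).
\]
On $B(z,\omega)$ the argument of $T_k$ is at least $1+2\omega^2$. So $\Phi_z\ge1+2k^2\omega^2>1+\delta$ there, which is (N1).

For $|p|\le1$ the argument is at least $-1$, and it is at most $1$ when $|p-z|\ge\sqrt2\,\omega(1+|z|)$. Thus a point $c\in B(0,1/2)$ can violate the condition in (N2) for $z$ only if
\[
|c-z|<\omega\big(1+\sqrt2(1+|z|)\big).
\]
This inequality implies $|z|<\frac12+\frac1{16}(1+\sqrt2+\sqrt2|z|)$. Hence $|z|<1$, and so $|c-z|<4\omega$. Each $z$ therefore excludes at most a fraction $(8\omega)^n$ of the volume of $B(0,1/2)$. Since $(8\omega)^{-n}\ge2$, condition (N2) holds with
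\[
J=\lceil(8\omega)^{-n}\rceil-1\ge(16\omega)^{-n}.
\]
Taking $\omega=3\sqrt\delta/d$ proves (i). Taking $\delta=0$ and $\omega=\rho/D$, so that $H=1$, proves (iii).

\emph{Part (ii).} Let $\omega=1/(16\kappa)$ and $Q=\frac12\exp(n\kappa^{-2/d}/128)$. We need a family with $J\ge Q/2$. Write $e_z=z/|z|$, with $e_0$ an arbitrary unit vector.

If $Q\le2$, take $\Phi_z(p)=(\langle e_z,p\rangle+\frac12)/\omega$. This is at least $8\kappa-1>\kappa$ on $B(z,\omega)$, and its modulus is at most $1$ on $B(-e_z/2,\omega)$. So $J=1$ works.

If $Q>2$, take
\[
\Phi_z(p)=
\begin{cases}
8\kappa\,(\frac14-|p|^2)&\text{if }|z|\le\frac14,\\[2pt]
\kappa\,(8\langle e_z,p\rangle)^d&\text{if }|z|>\frac14 .
\end{cases}
\]
On $B(z,\omega)$ we have $|p|\le5/16$ in the first case and $\langle e_z,p\rangle>3/16$ in the second. Both give $\Phi_z>\kappa$.

For (N2), let $c=\zeta/2$ with $\zeta$ uniform on the unit sphere. In the first case, $|\Phi_z|\le8\kappa(\omega+\omega^2)\le1$ on $B(c,\omega)$ for every $\zeta$. In the second case, since $\omega\le\kappa^{-1/d}/16$, we have $|\Phi_z|\le1$ on $B(c,\omega)$ whenever $|\langle e_z,\zeta\rangle|\le\kappa^{-1/d}/8$. The spherical cap bound $\Pr(|\langle e_z,\zeta\rangle|>r)\le2e^{-nr^2/2}$ \cite[Lemma 2.2]{Ball} shows that this fails with probability at most $1/Q$. A union bound gives (N2) with $J=\lceil Q\rceil-1\ge Q/2$.
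\end{proof}

\section{Proofs for the examples}

\begin{proof}[Proof of Corollary \ref{cor:omin}]
Define $S$ and $Z$ as in the proof of Theorem \ref{thm:poly}. Each function $p\mapsto\varphi(x_{i+1}-g(i,x_i,u_i;p))$ is an affine function of $\phi(p)$. After scaling these functions by $\kappa/\bar\eta$, Lemma \ref{lem:sep} applies with $d=1$ to the compact sets $\phi(S),\phi(Z)\subset\R^m$. It gives a polynomial $F$, of degree at most some $\Delta(m,\kappa)$, with $F\circ\phi<0$ on $S$ and $F\circ\phi>0$ on $Z$. The sets
\[
\{j:\ F(\phi(p))\le0\text{ for some }p\in\Omega_j\},\qquad\deg F\le\Delta(m,\kappa),
\]
therefore form a family that separates at level $\eta^*$. The condition in braces is a definable relation between the corners of a box and the coefficients of $F$. Definable families in o-minimal structures have finite VC dimension \cite[Chapter 5]{vdD}. The relation depends only on $\phi$ and $\kappa$, and hence so does the bound.
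\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:smooth}]
Constants here may depend on $n$, $\sigma$ and $U$. We use the theorems of Jackson and Bernstein on a cube \cite{Tim}. The error of best uniform approximation by polynomials of degree $d$ is $O(b\bar\eta\,d^{-\sigma})$ in case (a), and $O(b\bar\eta\,e^{-c'd})$ for some $c'>0$ in case (b). So $g$ has degree $O(\Lambda)$ up to error $\ep=\bar\eta/8$. Since $\bar\eta-\ep\ge\frac75(\eta^*+\ep)$, Theorem \ref{thm:poly}(i) applies with $\delta=2/5$.

For the lower bound, take $\kappa=2$ and
\[
\Phi_z(p)=3\prod_{i=1}^n\sinc\Big(\frac{p_i-z_i}\omega\Big),\qquad
\sinc y=\frac{\sin y}y=\int_0^1\cos(ry)\,dr .
\]
From $\sinc y\ge1-y^2/6$ we get $\Phi_z\ge5/2$ on $B(z,\omega)$. Also $|\Phi_z|\le1$ on $B(c,\omega)$ whenever $\|c-z\|_\infty\ge4\omega$. Each $z$ thus excludes a set of points $c$ of volume at most $(8\omega)^n$. For small $\omega$ we obtain a needle family with $J$ at least a constant multiple of $\omega^{-n}$.

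By the integral formula, the derivatives of $\Phi_z$ of order at most $\sigma$ are bounded by $3\omega^{-\sigma}$, and $|\Phi_z(p)|\le3\exp(\sum_i|\operatorname{Im}p_i|/\omega)$ for complex $p$. Take $\omega=C'/\Lambda$ with a sufficiently large constant $C'\ge1$. For large $b$, the relevant bound is then at most $2b=b\bar\eta$, as is the constant $2\kappa=4$. Since $\rho\le\omega$, Lemma \ref{lem:needle} applies with $D=H=1$. It produces a class satisfying (a) or (b), respectively, that forces $MJ\ge cM\Lambda^n$ mistakes.
\end{proof}

\end{document}
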